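\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\win}{\widetilde{t}}

\title{The approximability of the Timetable-Based Railway Network Design Problem for synchronous timetables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In timetable-based railway network design, lines are expanded at minimum cost so that a given set of trains can run without waiting at stations. Friesen et al.\ showed that this problem is strongly NP-hard on bipartite graphs, even if all trains have the same fixed departure time.

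We strengthen their theorem to an inapproximability bound with the optimal exponent. We consider synchronous instances: all trains share their origin, destination, fixed departure time and latest arrival time, travelling times are multiples of the capacity interval, and there are no side constraints. Here any expansion plan can be checked by one maximum flow computation, and a network with $m$ lines admits a simple $m$-approximation. We prove that, for every $\varepsilon>0$, approximation within $m^{1-\varepsilon}$ is strongly NP-hard. This holds for unit expansion costs on bipartite series-parallel graphs of maximum degree three. The proof does not use the PCP theorem.

If the trains may postpone their departure, the series-parallel case can be solved exactly in pseudo-polynomial time.

\medskip\noindent\textbf{Keywords:} Network Design, Railway Network Design, Hardness of Approximation, Flows over Time, Series-parallel Graphs
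\end{abstract}

\section{Introduction}
When a railway is planned around a long-term timetable, the trains are specified first and the infrastructure is then chosen to carry them. The planner has to decide which lines to expand. An expansion is paid for once and serves the trains at all times of the day. Optimization models for this task are given by Sch\"obel et al.\ in \cite{schobel}, by Sander et al.\ in \cite{sander} and by Friesen et al.\ in \cite{friesen}. We work with the last of these, which is based on a time-expanded network.

Adapting a reduction of Holzhauser et al.\ \cite{hkt}, Friesen et al.\ prove that their problem is strongly NP-hard on bipartite graphs with a common fixed departure time. They name approximation algorithms as a goal for further research. Their reduction leaves open how good such algorithms can be.

Without the temporal aspect, the problem with one origin and one destination is the fixed-cost flow problem. In \cite{eks}, Even et al.\ exclude a $2^{\log^{1-\varepsilon}m}$-approximation for it on directed graphs with $m$ arcs, unless NP has quasi-polynomial algorithms. Chakrabarty et al.\ \cite{ckln} obtain label-cover hardness for undirected graphs. Recently, Hajiaghayi and Yun \cite{hy} showed that a polynomial-time algorithm with an effectively subpolynomial ratio for directed Steiner tree on layered graphs would imply $\mathrm{FPT}=\mathrm{W[1]}$. Their bound carries over to fixed-cost flow and to railway network design by joining every terminal to a new sink with a line of capacity one. None of these results excludes a ratio $m^{\gamma}$ for a fixed $\gamma>0$.

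Time is a further source of hardness. Khodaverdian et al.\ \cite{kwwy} prove approximation lower bounds for Steiner networks with several demand pairs and time-varying edges. In \cite{hhs}, Hall et al.\ show that multicommodity flows over time are NP-hard on series-parallel networks. Bhaskar et al.\ \cite{bhaskar} relate train routing with headways to the min-max disjoint paths problem, which is strongly NP-hard. The latter problem is a feasibility question for railway network design in which capacities refer to the whole time horizon. In full generality, therefore, it is already hard to decide whether the timetable fits a \emph{given} network. This says nothing about the difficulty of choosing the expansions when feasibility is easy to test, as it is for the hard instances of \cite{friesen}.

In this paper, we determine that difficulty for the class of synchronous instances. They have one origin, one destination, one fixed departure time and one latest arrival time, no side constraints, and travelling times that are multiples of the capacity interval. Up to a scaling of time, the class contains the hard instances of \cite{friesen}. We prove that it is strongly NP-hard to decide whether $m^{\varepsilon}$ expansions suffice or $m^{1-\varepsilon}$ expansions are necessary, even on bipartite series-parallel graphs of maximum degree three. Since the factor $m$ is easy to achieve, the exponent is optimal. To our knowledge, no polynomial-factor lower bound has been published for this class, even on general graphs. The number of trains and the time horizon in our instances are polynomial in $m$, with a degree depending on $\varepsilon$.

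The main idea is to use the time at which a train passes a station as the memory of a computation. Other trains fill the capacities in such a way that only correct computations reach the destination on time. Closing an arc at selected times by additional traffic is an idea found in \cite{hhs}. In our setting all trains are interchangeable, so the blocking trains cannot be assigned to routes of their own. We control them through the common latest arrival time instead.

The computation that we simulate is a succinct monotone satisfiability problem; see Dinur and Safra \cite{ds} for the classical hardness results on such problems. Related ways of creating gaps use dispersers (Umans \cite{umans}) or hash functions (Marx \cite{marx}), and hashing is combined with list recovery by Haitner et al.\ in \cite{hios}. We use standard polynomial fingerprints and the folded Reed--Solomon codes of Guruswami and Rudra \cite{gr}, with the analysis of Guruswami, Umans and Vadhan \cite{guv}. The statement that we need is proved in full.

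Section~\ref{notation} defines the problem, and Section~\ref{model} formulates the synchronous case as a flow model. Section~\ref{complexity} contains the hardness proof, followed by the matching approximation and an easier special case. Section~\ref{conclusion} lists questions that remain open.

\section{Problem definition and notation}\label{notation}
We follow the deterministic model of \cite{friesen}. The network is a directed graph $G=(N,E)$ of stations and $m=|E|$ lines. A line $e$ has a positive integer travelling time $tt_e$ and an integer capacity $c_e\ge0$. For a cost $k_e\ge 0$, its capacity can be raised by the integer $\widetilde c_e\geq 0$. We call $e$ \emph{expandable} if $\widetilde c_e>0$. The capacity bounds the number of trains entering $e$ in each interval $[t_0,t_0+\win\,]$, which consists of $\win+1$ time steps.

Every train in the set $V$ has to be routed from its departure node to its arrival node by its latest arrival time. As in the flow constraints of \cite{friesen}, a train leaves an intermediate station in the time step in which it arrives. A set of expansions is \emph{feasible} if all trains can be routed within the resulting capacities. We write $\OPT$ for the minimum cost of a feasible set, and $\OPT=\infty$ if there is none.

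\begin{definition}
An instance is \emph{synchronous} if
\begin{itemize}
\item all trains leave the same node $s$ at the fixed time $0$ and have to reach the same node $t$ by the same time $T$,
\item all travelling times are multiples of $\win+1$, and
\item there are no minimum headway times, VIA-nodes or connections.
\end{itemize}
\end{definition}

In a synchronous instance, trains enter lines only at multiples of $\win+1$, and each capacity interval contains exactly one such multiple. Hence the capacity bounds the number of trains that enter a line simultaneously. By dividing all times by $\win+1$ and rounding $T$ down, we may pass to $\win=0$. In the hard instances of \cite{friesen}, each line can be entered at only one moment. Multiplying all times by $\win+1$ therefore makes them synchronous without changing their solutions.

The time-expanded model lists all trains and time steps. Accordingly, our algorithms may take time polynomial in $|V|$ and $T$, and our hardness results hold with all numbers in unary.

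A graph is \emph{series-parallel} if it is a single arc from its source to its sink, or if it arises from two series-parallel graphs by one of two compositions. A series composition identifies the sink of the first graph with the source of the second. A parallel composition identifies the two sources and the two sinks. For series-parallel networks we always take $s$ as the source and $t$ as the sink. The degree of a node counts both incoming and outgoing lines.

\section{Mixed Integer Linear Programming Formulation}\label{model}
The trains of a synchronous instance are interchangeable, so the train variables of \cite{friesen} can be aggregated. Let $\win=0$ and delete all lines leaving $t$. The binary variable $b_e$ indicates the expansion of $e$. The nonnegative integer $x_{e,\tau}$ counts the trains entering $e$ at time $\tau$. It is zero unless $0\le\tau\le T-tt_e$.

\paragraph{Objective function}
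\begin{equation}
\min\sum_{e\in E}k_e b_e .
\end{equation}

\paragraph{Capacity}
For all lines $e$ and times $\tau$,
\begin{equation}\label{cap}
x_{e,\tau}\le c_e+\widetilde c_e b_e .
\end{equation}

\paragraph{Flow constraints}
For all nodes $i\ne t$ and times $\tau$,
\begin{equation}\label{flow}
\sum_{e\text{ leaving }i}x_{e,\tau}-\sum_{e\text{ entering }i}x_{e,\tau-tt_e}
=\begin{cases}|V|&\text{if }(i,\tau)=(s,0),\\0&\text{otherwise.}\end{cases}
\end{equation}

The time-expanded network is acyclic, so an integer solution of \eqref{cap} and \eqref{flow} decomposes into $|V|$ train routes. For fixed $b$, these constraints describe a single-commodity flow with integer capacities. One maximum flow computation thus decides whether a set of expansions is feasible.

\section{Complexity}\label{complexity}
As in \cite{friesen}, we start from the following NP-complete problem \cite{gj}.

\begin{definition}
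ExactCoverBy3Sets: The input consists of three-element subsets $C_1,\dots,C_n$ of $\{1,\dots,\nu\}$. The question is whether some of them partition $\{1,\dots,\nu\}$.
\end{definition}

Repeating a set does not change the answer. We may therefore assume that $n\ge\nu$ and that $n$ exceeds any given constant.

\begin{theorem}\label{main}
Fix $0<\varepsilon<1/2$ and an integer $\win\ge0$. For synchronous instances of the railway network design problem, it is strongly NP-hard to distinguish between
\[
\OPT\le m^{\varepsilon}\qquad\text{and}\qquad m^{1-\varepsilon}\le\OPT<\infty .
\]
This holds even if the network is a simple bipartite series-parallel graph of maximum degree three, every expandable line has $c_e=0$ and $\widetilde c_e=k_e=1$, and $|V|$, $T$ and all other numbers are bounded by a polynomial in $m$ whose degree depends only on $\varepsilon$.

Consequently, unless $\mathrm P=\mathrm{NP}$, synchronous instances on such networks admit no polynomial-time $m^{1-\varepsilon}$-approximation for any $\varepsilon>0$.
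\end{theorem}

These networks satisfy $|N|-1\le m\le 3|N|/2$, so the theorem also holds with the number of stations in place of $m$.

The proof has two parts. We first obtain a gap for short programs that use logarithmically many bits. We then show that a series-parallel railway network, only slightly larger than the program, can execute it.

\subsection{Programs with priced options}

\begin{definition}
A \emph{program} $\Pi$ acts on states $z\in\{0,1\}^w$. Some of the $w$ bits are \emph{input bits}. In a \emph{start state}, the input bits are arbitrary and all other bits are zero. The program is a sequence of instructions of two kinds.
\begin{itemize}
\item A \emph{test} is a disjunction of literals on distinct bits. A run continues only if its state satisfies the test.
\item A \emph{move} has a nonempty set of \emph{options} $\omega\in\{-1,0,1\}^w$, which vanish on the input bits. Each option has a nonnegative integer \emph{price}. A run in state $z$ selects an option with $z+\omega\in\{0,1\}^w$ and continues in state $z+\omega$.
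\end{itemize}
Options of different moves are regarded as different. A \emph{purchase} is a set of options that includes all options of price zero. It is \emph{sufficient} if from every start state some run passes all instructions using only purchased options. The minimum total price of a sufficient purchase is $\opt(\Pi)$. The \emph{size} of $\Pi$ is the number of tests, plus the number of options, plus the sum of all prices.
\end{definition}

Let $q$ be a prime, let $\zeta$ generate $\F_q^*$, and let $d\ge1$. For $f\in\F_q[X]$ and $r\in\F_q$ put
\[
H_r(f)=\bigl(f(r),f(\zeta r),\dots,f(\zeta^{d-1}r)\bigr)\in\F_q^d .
\]
The following lemma is a version of the list recovery bound in \cite{gr,guv}. We include their argument for completeness.

\begin{lemma}\label{list}
Let $1\le n<q-1$ and $1\le h\le q$, and let $S\subseteq\F_q^d$ with $|S|<h^d$. Fewer than $q^d$ polynomials $f$ of degree at most $n$ satisfy $H_r(f)\in S$ for more than $ndh$ values of $r$.
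\end{lemma}

\begin{proof}
There are $h^d>|S|$ monomials in $d$ variables with all exponents below $h$. Hence some nonzero linear combination $\Phi$ of them vanishes on $S$. For $f$ as in the statement, the polynomial
\[
\Phi\bigl(f(X),f(\zeta X),\dots,f(\zeta^{d-1}X)\bigr)
\]
has degree at most $ndh$ and more than $ndh$ roots. It is therefore zero.

Let $\alpha$ be a root of $X^{q-1}-\zeta$ in an extension field. Then $\alpha^{q^\ell}=\zeta^\ell\alpha$ for all $\ell\geq 0$. Thus $\alpha$ has $q-1>n$ distinct conjugates, and $f\mapsto f(\alpha)$ is injective on polynomials of degree at most $n$. Moreover, $f(\zeta^\ell\alpha)=f(\alpha)^{q^\ell}$. So $f(\alpha)$ is a root of $\Phi(Y,Y^q,\dots,Y^{q^{d-1}})$. As $h\le q$, distinct monomials of $\Phi$ give distinct powers of $Y$. This polynomial is thus nonzero and has degree less than $q^d$.
\end{proof}

\begin{lemma}\label{gap}
Fix an integer $d\ge4$. From an instance of ExactCoverBy3Sets with $n\ge\nu$ sufficiently large, one can construct in polynomial time a program $\Pi$ with $O(\log n)$ bits and size $O(n^{(d+1)^2})$ such that
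\begin{enumerate}
\item[(a)] $\opt(\Pi)<\infty$, and some option has price $n^{d^2}$;
\item[(b)] if there is an exact cover, then $\opt(\Pi)=O(n^{d+3})$;
\item[(c)] if there is none, then $\opt(\Pi)\ge n^{d^2}$.
\end{enumerate}
The implied constants depend only on $d$.
\end{lemma}

\begin{proof}
Put
\[
h=n^d,\qquad L=h^d=n^{d^2},\qquad g=d^2+2d+2 .
\]
Choose a prime $q$ with $dn^2h<q\le2dn^2h$ and a generator $\zeta$ of $\F_q^*$. Both can be found by exhaustive search. For a word $y\in\{0,1\}^i$ let $f_y=\sum_{l=1}^i y_lX^l$. Further, let
\[
\varphi_i=\sum_{a\in C_i}X^a,\qquad \varphi=\sum_{a=1}^{\nu}X^a .
\]
All these polynomials have degree at most $n$. Since $q>n$, a word $y\in\{0,1\}^n$ describes an exact cover if and only if $\sum_i y_i\varphi_i=\varphi$ in $\F_q[X]$.

\paragraph{Registers}
A register is a block of $\lceil\log_2q\rceil$ bits, read as an integer modulo $q$. Any condition on at most three registers can be checked by at most $(2q)^3$ tests, one for each forbidden bit pattern. To overwrite a non-input register, we use one move per bit, with three free options that add $-1$, $0$ or $1$ to that bit. We then check that the new content is the desired one. In this way, a program of size $O(q^3)$ can set a register to any given function of two other registers, or let the run choose a value in $\{0,1\}$. Values are always written as integers in $\{0,\dots,q-1\}$. With two scratch registers, we can also add such a function to a register.

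\paragraph{The program}
The input consists of $g$ registers with values $r_1,\dots,r_g\in\F_q$. For $1\le j\le g$ and $0\le\ell<d$ there are registers $A_{j\ell}$, $F_j$ and $Z_\ell$. We also use a constant number of scratch registers and one \emph{escape bit}. For $i=1,\dots,n$, the program does the following.
\begin{enumerate}
\item It lets the run choose $y_i\in\{0,1\}$ in a scratch register.
\item For all $j$ and $\ell$, it adds $y_i(\zeta^\ell r_j)^i$ to $A_{j\ell}$. For all $j$, it adds $y_i\varphi_i(r_j)$ to $F_j$.
\item For each $j$ in turn, it sets $Z_0,\dots,Z_{d-1}$ to zero and performs a move, called move $(i,j)$. For each $a\in\F_q^d$, this move has an option of price $1$ that writes $a$ into $(Z_0,\dots,Z_{d-1})$. The program then checks that $Z_\ell=A_{j\ell}$ for all $\ell$.
\end{enumerate}
The last move has two options: the zero vector at price $0$, and setting the escape bit at price $L$. Finally, the program checks for each $j$ that the escape bit is set or $F_j=\varphi(r_j)$.

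The number of registers is constant, so there are $O(\log n)$ bits. The size is $O(nq^d)=O(n^{(d+1)^2})$.

Given a purchase, let $S_{ij}\subseteq\F_q^d$ correspond to the purchased options of move $(i,j)$. A run choosing the word $y$ can be completed without the escape option exactly if
\begin{align}
H_{r_j}(f_{y_1\dots y_i})&\in S_{ij}&&\text{for all }i,j,\label{member}\\
\textstyle\sum_{i=1}^n y_i\varphi_i(r_j)&=\varphi(r_j)&&\text{for all }j.\label{finger}
\end{align}
With the escape option, \eqref{member} alone suffices. Buying all options is therefore sufficient, which proves (a).

\paragraph{Yes-instances}
Let $y$ describe an exact cover. Buy $S_{ij}=\{H_r(f_{y_1\dots y_i}):r\in\F_q\}$. Then \eqref{member} and \eqref{finger} hold for every input. The price is at most $ngq=O(n^{d+3})$.

\paragraph{No-instances}
Suppose that there is no exact cover, and consider a purchase of price less than $L$. It does not contain the escape option, and $|S_{ij}|<h^d$ for all $i,j$. Let $Y_i$ be the set of words $y\in\{0,1\}^i$ such that, for at least one $j$, we have $H_r(f_y)\in S_{ij}$ for more than $ndh$ values of $r$. Lemma~\ref{list} gives $|Y_i|\le gq^d$. Let $Y_0$ consist of the empty word. These sets depend on the purchase but not on the input.

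Choose $r_1,\dots,r_g\in\F_q$ independently and uniformly, and consider the following events.
\begin{itemize}
\item For $1\le i\le n$ and $y\in(Y_{i-1}\times\{0,1\})\setminus Y_i$: the event that $H_{r_j}(f_y)\in S_{ij}$ for all $j$. Its probability is at most $(ndh/q)^g\le n^{-g}$.
\item For $y\in Y_n$: the event that \eqref{finger} holds. The polynomial $\sum_i y_i\varphi_i-\varphi$ is nonzero, so the probability is at most $(n/q)^g\le n^{-g}$.
\end{itemize}
The sum of all these probabilities is at most
\[
(2n+1)\,g\,q^d\,n^{-g}\le \frac{3g(2d)^d}{n}<1
\]
for large $n$. Fix an input for which none of the events occurs. If a word $y$ satisfies \eqref{member}, then induction on $i$ shows that $y_1\dots y_i\in Y_i$ for all $i$. In particular $y\in Y_n$, so \eqref{finger} fails. No run from this start state can be completed, and the purchase is not sufficient. This proves (c).
\end{proof}

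\subsection{Executing a program on a series-parallel graph}

\begin{lemma}\label{simulation}
Fix $\win\ge0$. From a program $\Pi$ with $w$ bits and size $\sigma$, one can construct a synchronous instance with
\[
\OPT=\opt(\Pi)\qquad\text{and}\qquad m=O\bigl(\sigma w(w+\log\sigma)\bigr).
\]
The network is simple, bipartite and series-parallel with maximum degree three. Every expandable line has $c_e=0$ and $\widetilde c_e=k_e=1$, and the number of expandable lines is the sum of all prices. The construction time, $|V|$, $T$ and all other numbers are polynomial in $\sigma2^w$.
\end{lemma}

\begin{proof}
We first allow parallel lines, large degrees and integer costs. In place of a travelling time, each line receives a \emph{delay} $\delta_e\ge0$. The \emph{clock} of a train is the sum of the delays of the lines it has used so far. A capacity bounds the number of trains that enter a line with the same clock. The last step of the proof converts this network into an instance of the stated form.

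\paragraph{States as clocks}
Let $J$ be the number of moves. Put $B=4^w$ and $W=(J+2)B$, and let $K$ be the smallest power of two with $K\ge JW+B$. Then $K<2(J+1)^2B$. Every train has to arrive with a clock in
\[
I=\{0,\dots,K-1\}.
\]
For $z\in\mathbb Z^w$ and $0\le i\le J$ define
\[
\enc(z)=\sum_{j=0}^{w-1}z_j4^j,\qquad \tau_i=K-B-(J-i)W .
\]
The numbers $\tau_i$ are nonnegative multiples of $B$, and $|\enc(\omega)|<B$ for every option $\omega$. We represent the state $z$ after $i$ moves by the clock $\tau_i+\enc(z)\in I$. For $0\le j<w$, its binary digit $2j$ equals $z_j$, and its binary digit $2j+1$ is zero. We call the latter digits \emph{guard digits}.

A delay of $W+\enc(\omega)$ turns this clock into $\tau_{i+1}+\enc(z+\omega)$. We claim that
\begin{equation}\label{guard}
z+\omega\in\{0,1\}^w\iff\text{all guard digits of the new clock are zero.}
\end{equation}
The implication from left to right is immediate. For the converse, let $j$ be the lowest position with $z_j+\omega_j\in\{-1,2\}$. The lower positions cause no carry. Hence digit $j$ of the new clock in base four is $3$ or $2$, and the corresponding guard digit is one.

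We regard each test as a condition on the binary digits of the clock. After each move we insert $w$ further tests, each requiring one guard digit to be zero. Let $P\le(w+1)\sigma$ be the resulting number of instructions.

A \emph{cube} is a subset of $I$ obtained by prescribing some binary digits. Each test forbids one cube. If this cube has $a$ prescribed digits, its complement in $I$ is a disjoint union of $a$ cubes, one for each choice of the first violated prescription. The clocks representing start states also form a cube, which we call $Q_0$.

\paragraph{Feeders}
Let $Q$ be a cube with free digits $j_1,\dots,j_a$. The \emph{feeder} of $Q$ begins with a line of capacity $2^a$ and delay $\min Q$. It continues with $a$ pairs of parallel lines in series. The lines of the $l$-th pair both have capacity $2^{a-l}$, and their delays are $0$ and $2^{j_l}$.

Suppose that $|Q|=2^a$ trains enter the feeder with clock zero. At every pair, each group of trains with equal clocks is forced to split into halves. By induction, after the $l$-th pair there are $2^l$ distinct clocks with $2^{a-l}$ trains each. The feeder therefore delivers exactly one train for each clock in $Q$. It has $O(\log K)$ lines.

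\paragraph{The network}
We create the origin $s$ and stations $u_0,\dots,u_P$ with $t=u_P$. A feeder of $Q_0$ leads from $s$ to $u_0$. Let $\lambda_p$ be the number of tests among the first $p$ instructions. For $p=1,\dots,P$, we add a \emph{trunk line} from $u_{p-1}$ to $u_p$ with delay $0$ and capacity $\lambda_p$, together with the following lines.
\begin{itemize}
\item If instruction $p$ is a test that forbids the cube $Q$, we add a feeder of $Q$ from $s$ to $u_{p-1}$. For each cube in the partition of $I\setminus Q$, we add a feeder from $s$ to $u_p$.
\item If instruction $p$ is a move, we add for each option $\omega$ an \emph{option line} from $u_{p-1}$ to $u_p$ with delay $W+\enc(\omega)$. If the price is zero, this line has capacity $1$. Otherwise it has capacity $0$ and can be expanded by $1$ for the price of $\omega$.
\end{itemize}
No other line is expandable. Sets of expansions thus correspond to purchases of the same cost.

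The network is series-parallel. Indeed, the part between $s$ and $u_0$ is a parallel composition of feeders. To obtain the part between $s$ and $u_p$, we append the parallel lines from $u_{p-1}$ to $u_p$ to the previous part, and then add the feeders ending in $u_p$ in parallel.

The number of trains is the sum of $|Q|$ over all feeders, so $|V|\le(P+1)K$. This number equals the total capacity of the lines leaving $s$. As all trains depart with clock zero, every feeder is full in every feasible routing. The clocks at which the feeders deliver trains to the stations $u_p$ are therefore the same in all feasible routings.

We call the trains delivered by the initial feeder of $Q_0$ \emph{probe trains} and all other trains \emph{regular}. Let $x^0$ be the flow in which every regular train continues along trunk lines only, and which contains no probe trains. The feeders of each test together supply exactly one train for every clock in $I$. So $x^0$ puts $\lambda_{p-1}$ trains on trunk line $p$ at each clock in $I$, plus one more if instruction $p$ is a test that forbids this clock. This gives the following property.
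\begin{quote}
$(*)$ Under $x^0$, the trunk line of a move is full at every clock in $I$. The trunk line of a test is full at the forbidden clocks and has one free slot at every other clock in $I$.
\end{quote}

\paragraph{From runs to routings}
Consider a sufficient purchase, and route the regular trains according to $x^0$. There is one probe train for each start state. We let it follow a complete run from that state, using the chosen option line at each move and the trunk line at each test. Its clock always represents the current state. Input bits never change, so different probe trains have different clocks at every station $u_p$. By \eqref{guard} and $(*)$, all capacities are respected. All trains arrive with clocks in $I$, so the expansions are feasible.

\paragraph{From routings to runs}
Now consider any feasible routing. Its regular trains may leave the trunk lines, so a probe train need not follow a run. We extract the runs from a difference of flows.

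Since delays are nonnegative, all clocks in the routing lie in $I$. Form the time-expanded network of the trunk lines and option lines on the nodes $(p,\tau)$ with $0\le p\le P$ and $\tau\in I$. Let $x$ count the trains on its arcs, and put $\Delta=x-x^0$. The deliveries of the feeders are fixed. Hence the net outflow of $\Delta$ is $1$ at each node $(0,\tau)$ with $\tau\in Q_0$, and it is $0$ at every other node with $p<P$.

Let $D$ be the digraph consisting of the arcs with $\Delta>0$ and the reverses of the arcs with $\Delta<0$. The flow $x^0$ vanishes on option lines. Together with $(*)$, this shows that $D$ has only three types of arcs:
\begin{enumerate}
\item[(i)] forward arcs of purchased option lines;
\item[(ii)] forward arcs of trunk lines of tests, at clocks that satisfy the test;
\item[(iii)] backward arcs of trunk lines.
\end{enumerate}

Fix a start state $z$, and let $R$ be the set of nodes reachable in $D$ from $(0,\tau_0+\enc(z))$. No arc of $D$ leaves $R$, so the net outflow of $\Delta$ from $R$ is at most zero. If $R$ contained no node with $p=P$, this net outflow would be at least one. Hence $D$ contains a simple path from $(0,\tau_0+\enc(z))$ to a node with $p=P$.

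This path crosses each of the $J$ moves in the forward direction at least once, and it can do so only by an arc of type (i). Such an arc raises the clock by more than $W-B$, while the other arcs leave it unchanged. After $J+1$ arcs of type (i), the clock would be at least
\[
\tau_0+(J+1)(W-B)=K+W-(J+2)B=K,
\]
which lies outside $I$. So the path crosses every move exactly once forwards, and hence never backwards.

The path does not cross a test backwards either. Its first backward arc would directly follow a forward arc across the same test. The only such line is the trunk line, which has delay zero, so the path would repeat a node.

The path therefore passes the instructions once each and in order. It uses only purchased options and satisfies all tests, including those on the guard digits. By \eqref{guard} and induction, its clocks represent a complete run from $z$. As $z$ was arbitrary, the purchase is sufficient. We conclude that $\OPT=\opt(\Pi)$.

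\paragraph{Unit costs, degrees and travelling times}
A \emph{connector} is a non-expandable line with delay $0$ and capacity $|V|$. We modify the network in three steps. Each step keeps it series-parallel and leaves $\OPT$ unchanged.
\begin{enumerate}
\item Replace each expandable line of cost $k$ by a path of $k$ lines with $c_e=0$ and $\widetilde c_e=k_e=1$. The first of them inherits the delay, and the others have delay zero. The path is usable only if all $k$ lines are expanded.
\item In a binary series-parallel decomposition, place a connector before and after each parallel composition. By induction, the source and the sink of each resulting part have degree one within that part, and all its other nodes have degree at most three. The routes from $s$ to $t$ and their clocks are unchanged apart from the connectors.
\item Subdivide each line into the line itself and a connector. The graph becomes simple and bipartite.
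\end{enumerate}
Finally, let $\pi:N\to\{0,\dots,|N|-1\}$ be a topological numbering, so that $\pi(s)=0$. Set
\[
tt_{uv}=(\win+1)\bigl(\pi(v)-\pi(u)+\delta_{uv}\bigr),\qquad T=(\win+1)\bigl(\pi(t)+K-1\bigr).
\]
All travelling times are positive multiples of $\win+1$. A train with clock $\tau$ at station $v$ is there at time $(\win+1)(\pi(v)+\tau)$. The capacity and arrival constraints of this synchronous instance are thus exactly the ones used above.

There are $O(\sigma w)$ feeders, each with $O(\log K)=O(w+\log\sigma)$ lines. There are $P$ trunk lines and, after step 1, at most $\sigma$ lines arising from options. Steps 2 and 3 increase the number of lines by a constant factor. This gives the bound on $m$. The remaining bounds follow from $K<2(\sigma+1)^24^w$.
\end{proof}

\subsection{Hardness of approximation}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose an integer $d\ge\max\{4,2/\varepsilon\}$. Apply Lemma~\ref{gap} and then Lemma~\ref{simulation} to an instance of ExactCoverBy3Sets. Since $w=O(\log n)$, the running time and all numbers are polynomial in $n$, with a degree depending only on $d$. By Lemma~\ref{gap}(a), the instance has $\OPT<\infty$ and at least $n^{d^2}$ lines. Also $m=O(n^{(d+1)^2}\log^2n)$. For large $n$ we therefore have
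\[
n^{d^2}\le m\le n^{d^2+2d+2}.
\]
If there is an exact cover, then
\[
\OPT\le n^{d+4}\le m^{(d+4)/d^2}\le m^{2/d}\le m^\varepsilon .
\]
If there is none, then
\[
\OPT\ge n^{d^2}\ge m^{d^2/(d^2+2d+2)}\ge m^{1-2/d}\ge m^{1-\varepsilon}.
\]
This proves the gap. An $m^{1-\varepsilon}$-approximation would distinguish the two cases for the parameter $\varepsilon/3$, because $m^{1-\varepsilon}m^{\varepsilon/3}<m^{1-\varepsilon/3}$.
\end{proof}

As in \cite{friesen}, the construction lets several trains enter a line simultaneously. A polynomial gap remains when this is excluded, and also when the ratio is measured against the whole input.

\begin{corollary}
There is a constant $\gamma>0$ such that, for each fixed $\win$, approximating synchronous instances within $(m+|V|+T)^\gamma$ is NP-hard, even on bipartite series-parallel graphs of unrestricted degree with $c_e+\widetilde c_e\le1$ for every line.
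\end{corollary}

\begin{proof}
Take the instances of Theorem~\ref{main} for $\varepsilon=1/3$, with $m_0$ lines, and multiply all times by three. Lines with $c_e\ge2$ are not expandable. Replace each of them by $c_e$ parallel paths of three lines, where each new line has capacity one and a third of the travelling time. The instance stays synchronous, bipartite and series-parallel, and $\OPT$ does not change. The gap is $m_0^{1/3}$, while $m+|V|+T$ is bounded by a polynomial in $m_0$ whose degree is an absolute constant.
\end{proof}

\subsection{A matching approximation on general graphs}
The usual bottleneck argument shows that the exponent in Theorem~\ref{main} cannot be improved.

\begin{theorem}\label{upper}
For synchronous instances on arbitrary graphs, one can detect infeasibility or find a feasible set of expansions of cost at most $m\cdot\OPT$, in time polynomial in $|V|$, $T$ and the encoding length of the network.
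\end{theorem}

\begin{proof}
For each $\kappa\in\{0\}\cup\{k_e:e\in E\}$, expand all lines of cost at most $\kappa$ and test feasibility as in Section~\ref{model}. If all tests fail, the instance is infeasible. Otherwise return the set for the smallest successful $\kappa$. Let $\kappa^*$ be the largest cost in an optimal solution, or zero if that solution is empty. Additional expansions preserve feasibility, so $\kappa\le\kappa^*\le\OPT$. The returned set costs at most $m\kappa$.
\end{proof}

\subsection{Complexity on series-parallel graphs with flexible departure}
Friesen et al.\ give a dynamic program for series-parallel graphs in which capacities refer to the whole time horizon. Theorem~\ref{main} shows that, unless $\mathrm P=\mathrm{NP}$, there is no exact pseudo-polynomial algorithm for a fixed capacity interval and a fixed departure time. A recursion in the style of \cite{friesen,hkt} does work once the departure is flexible.

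\begin{theorem}\label{flexible}
Consider an instance on a series-parallel graph that is synchronous, except that each train may leave $s$ at any time step $\tau\ge0$. Its optimum can be computed with $O(m|V|^4T^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Round each departure time down to a multiple of $\win+1$. Trains that now enter a line simultaneously did so within one capacity interval before, so feasibility is preserved. We may thus assume $\win=0$.

Fix the capacities. By the theorem of Ford and Fulkerson \cite{ff}, the maximum number of trains that can arrive by time $T$ is the maximum of
\[
(T+1)a-\theta,\qquad\text{where }\theta=\sum_e tt_e\,x_e,
\]
over all feasible static integer $s$--$t$ flows $x$, with $a$ denoting the value of $x$. This number is attained without waiting at intermediate stations. Decompose $x$ into $a$ unit paths. A path of length $\ell$ contributes $T+1-\ell$. To serve $|V|$ trains, we can discard the paths longer than $T$ and keep at most $|V|$ of the others. It therefore suffices to consider $a\le|V|$ and $\theta\le|V|T$.

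For a part $H$ of a binary series-parallel decomposition, let $\cost_H(a,\theta)$ be the minimum expansion cost for which $H$ carries a static integer flow of value $a$ and total travelling time $\theta$. For a single line $e$,
\[
\cost_e(a,\theta)=\begin{cases}
0&\text{if }\theta=a\cdot tt_e\text{ and }a\le c_e,\\
k_e&\text{if }\theta=a\cdot tt_e\text{ and }c_e<a\le c_e+\widetilde c_e,\\
\infty&\text{otherwise.}
\end{cases}
\]

\paragraph{Series Composition}
Both parts carry the entire flow, and their total travelling times add up. Hence
\[
\cost_H(a,\theta)=\min_{0\le\theta_1\le\theta}\bigl(\cost_{H_1}(a,\theta_1)+\cost_{H_2}(a,\theta-\theta_1)\bigr).
\]

\paragraph{Parallel Composition}
Here the flow values add up as well. Hence
\[
\cost_H(a,\theta)=\min_{0\le a_1\le a,\ 0\le\theta_1\le\theta}\bigl(\cost_{H_1}(a_1,\theta_1)+\cost_{H_2}(a-a_1,\theta-\theta_1)\bigr).
\]

The optimum is the least value $\cost_G(a,\theta)$ with $(T+1)a-\theta\ge|V|$. A decomposition with $O(m)$ parts can be found in linear time \cite{vtl}. Each table has $O(|V|^2T)$ entries, and each entry takes $O(|V|^2T)$ operations.
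\end{proof}

\section{Conclusion and Outlook}\label{conclusion}
For synchronous instances of the railway network design problem, the ratio $m$ is achievable and the ratio $m^{1-\varepsilon}$ is not, unless $\mathrm P=\mathrm{NP}$. The lower bound holds on bipartite series-parallel networks of maximum degree three with unit expansion costs, although every single expansion plan can be checked by a maximum flow computation.

The reduction depends on the fixed departure time, on the absence of waiting, and on a capacity interval that is short compared with the time horizon. It gives no new bound for the static fixed-cost flow problem. By Theorem~\ref{flexible}, flexible departures remove the strong hardness on series-parallel graphs. It remains to determine the best ratio for flexible departures on general graphs, and the best ratio for synchronous instances as a function of the number of trains.

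\end{document}
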